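# A Short Proof of the Regret Bound for Distributionally Robust Bayesian Optimization with Worst-case Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

MinimaxApprox (Tay et al., 2022) speeds up *distributionally robust Bayesian optimization* (DRBO) by replacing an inner convex program with a closed-form score. We give a short, self-contained proof of its regret bound, with a smaller leading constant. One Hölder inequality controls both the distribution shift and the approximation error. One supermartingale controls both the observation noise and the random contexts. The published statement needs three corrections: one to the regularizer and two to the Wasserstein constants. We show by counterexample that it is false without them.

## 1. Introduction

*Bayesian optimization* (BO) searches for the maximum of an unknown function using few noisy evaluations. In DRBO (Kirschner et al., 2020), the function $f(x,c)$ depends on an *action* $x$ chosen by the learner and on a random *context* $c$ whose distribution is only approximately known. An action is judged by its smallest expected value over a ball of distributions. Computing this value for every action in every iteration is expensive, so Tay et al. (2022) replace it with a score called MinimaxApprox. Their main result (their Theorem 4) bounds the resulting regret for four distances: *maximum mean discrepancy* (MMD), *total variation* (TV), $\chi^2$-*divergence*, and the Wasserstein metric ($\mathcal W$).

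Their proof has a long deterministic part and imports its probabilistic part from earlier work. This paper proves both parts directly (Table 1). Apart from elementary linear algebra and probability, the only result we quote is Ville's maximal inequality.

*Table 1.* Ingredients of the two proofs. Numbers in the middle column refer to Tay et al. (2022).

| Step | Published proof | This paper |
|---|---|---|
| Distribution shift | Lemmas 5, 6 and 8, then an estimate for each distance | Hölder's inequality |
| Approximation error | Propositions 1 and 3, Corollary 2 and Lemma 7, with a case analysis over margins that is repeated for MMD | The same inequality and the length of one interval |
| Confidence bands | Quoted self-normalized bound (Lemma 9) | One supermartingale with two terms |
| Sum of confidence widths | Quoted from Kirschner et al. (2020), who need a second concentration inequality and a bound on the realized widths | The same supermartingale |

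Our contributions are as follows:

- We write MinimaxApprox as the average of two clipped lines (Sec. 4), which removes the case analysis from its error bound;
- We prove the regret bound for every regularizer and for all horizons at once, lowering its leading constant from $4$ to $2\sqrt2$ at the unit regularizer (Sec. 5); and
- We identify the three corrections that the published statement needs (Sec. 6).

The whole proof is in Appendix A. It does not depend on the counterexamples in Appendix B.

## 2. Related Work

The closest works are those of Kirschner et al. (2020) and Tay et al. (2022). We keep the optimism argument of the former, together with the latter's view of MinimaxApprox as the bisector of a region containing the exact value. Later DRBO analyses treat other algorithms (Husain et al., 2023; Tay et al., 2024; Micheli et al., 2025; Ramazyan & Derkach, 2026), and we know of no second proof of the MinimaxApprox bound.

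The sensitivities below are due to Staib & Jegelka (2019) and Gotoh et al. (2020). The latter also observe that sensitivity bounds the change in expected value at every margin. The Wasserstein case of this bound is used in DRBO by Micheli et al. (2025).

Our probabilistic tools also have precedents. The first term of our supermartingale is the prior-posterior ratio (Waudby-Smith & Ramdas, 2020; Neiswanger & Ramdas, 2021), a form of the method of mixtures behind the usual confidence bands (Abbasi-Yadkori, 2012). Radii of the resulting form appear in Flynn et al. (2023) and Flynn & Reeb (2024), and Maran & Szepesvári (2026) verify a related supermartingale by rank-one updates. The second term is the standard exponential supermartingale for non-negative increments (cf. Kirschner & Krause, 2018, Lemma 3). We apply it directly to a log-determinant, so no separate elliptical potential lemma (Srinivas et al., 2010) is needed.

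## 3. Distributionally Robust Bayesian Optimization (DRBO)

Let the action set $\mathcal X$ and the context set $\mathcal C=\{\mathcal C_1,\mathcal C_2,\dots\}\subset\mathbb R^n$ be finite. Write $z=(x,c)$ and $f_x:=f(x,\cdot)\in\mathbb R^{|\mathcal C|}$. The function $f$ has norm at most $B$ in the *reproducing kernel Hilbert space* (RKHS) of a kernel $k$. We assume $k(z,z)\le1$, as do Kirschner et al. (2020), whose analysis Tay et al. (2022) invoke. Fix $\delta\in(0,1)$.

Given past queries $z_i=(x_i,c_i)$ and observations $y_{<t}=(y_i)_{i<t}$, the Gaussian process posterior with regularizer $\lambda>0$ is

$$\mu_t(z):=k_t(z)^\top(K_t+\lambda I)^{-1}y_{<t},\qquad \sigma_t^2(z):=k(z,z)-k_t(z)^\top(K_t+\lambda I)^{-1}k_t(z),$$

where $k_t(z):=(k(z,z_i))_{i<t}$ and $K_t:=(k(z_i,z_j))_{i,j<t}$. The *maximum information gain* is

$$\gamma_T:=\max_{z_1,\dots,z_T}\log\det(I+K_{T+1}/\lambda).$$

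Let $\rho$ be the chosen distribution distance, or its square root in the case of $\chi^2$ (Table 2). Margins are measured in $\rho$, so our $\epsilon_t$ is the $\epsilon_{d,t}$ of Tay et al. (2022). Iteration $t$ runs as follows.

1. The environment announces a *reference distribution* $p_t$ and a *margin* $\epsilon_t\ge0$. The *uncertainty set* $\mathcal U_t$ consists of the distributions $q$ on $\mathcal C$ with $\rho(q,p_t)\le\epsilon_t$.
2. The learner forms $\mathrm{ucb}^t_x:=\mu_t(x,\cdot)+\beta_t\sigma_t(x,\cdot)$ and selects $x_t\in\operatorname{argmax}_x\widehat V_t(\mathrm{ucb}_x^t)$. Here $\beta_t\geq 0$ is computed from the past and $\widehat V_t$ is the score of Sec. 4.
3. The environment draws $c_t$ from a *true distribution* $p_t^*$. The learner observes $c_t$ and $y_t=f(z_t)+\xi_t$, where $\xi_t\sim\mathcal N(0,\sigma^2)$ is independent of everything before it and $\sigma>0$.

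The environment's choices may depend on the past. The *worst-case expected value* of a vector $g$ and the *cumulative robust regret* are

$$V_t(g):=\min_{q\in\mathcal U_t}\langle q,g\rangle,\qquad R_T:=\sum_{t=1}^T\big(V_t(f_{x_t^*})-V_t(f_{x_t})\big),$$

where $x_t^*\in\operatorname{argmax}_xV_t(f_x)$.

## 4. MinimaxApprox as an Average of Two Clipped Lines

We omit the index $t$ when discussing a single iteration. Table 2 defines the magnitude $s(g)$ of the *worst-case sensitivity*, written $-\mathcal S_d(g)$ by Tay et al. (2022), and a complexity parameter $B'(g)$.

*Table 2.* The four distances. The MMD Gram matrix $M$ is positive definite, $\lVert g\rVert_M:=(g^\top Mg)^{1/2}$, and $\lVert\cdot\rVert$ is the Euclidean norm. For $\chi^2$, $p$ has full support. For $\mathcal W$, $\lVert\cdot\rVert_{\mathcal W}$ is any norm, $\Gamma$ ranges over couplings of $q$ and $p$, and $c_{\min}:=\min_{i\ne j}\lVert\mathcal C_i-\mathcal C_j\rVert_{\mathcal W}$.

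| Distance | $\rho(q,p)$ | $s(g)$ | $B'(g)$ |
|---|---|---|---|
| MMD | $\lVert q-p\rVert_M$ | $\min_{h\in\mathbb R}\lVert g-h\mathbf 1\rVert_{M^{-1}}$ | $\lVert g\rVert_{M^{-1}}$ |
| TV | $\lVert q-p\rVert_1$ | $\frac12(\max_ig_i-\min_ig_i)$ | $\lVert g\rVert$ |
| $\chi^2$ | $\big(\sum_i(q_i-p_i)^2/(2p_i)\big)^{1/2}$ | $(2\operatorname{Var}_p g)^{1/2}$ | $\sqrt2\lVert g\rVert$ |
| $\mathcal W$ | $\min_\Gamma\sum_{i,j}\Gamma_{ij}\lVert\mathcal C_i-\mathcal C_j\rVert_{\mathcal W}$ | $\max_{i\ne j}(g_i-g_j)/\lVert\mathcal C_i-\mathcal C_j\rVert_{\mathcal W}$ | $\sqrt2\lVert g\rVert/c_{\min}$ |

Fix $g$, and put $m:=\min_ig_i$ and $\Delta:=\langle p,g\rangle-m$. If $\Delta=0$, then $V(g)=m$, and we set $\widehat V(g):=m$. Otherwise, let $q^\circ$ minimize $\rho(q^\circ,p)$ among distributions supported on the minimizers of $g$. Then $\epsilon^*:=\rho(q^\circ,p)>0$ is the smallest margin at which $V(g)=m$. Put $\tau:=\Delta/\epsilon^*$, which is $-\mathcal T_d$ in Tay et al. (2022). MinimaxApprox with slope $a\ge\tau$ is

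$$\widehat V(g):=\begin{cases}\langle p,g\rangle-\epsilon(\tau+a)/2&\text{if }\epsilon<\Delta/a,\\ (\langle p,g\rangle-\epsilon\tau+m)/2&\text{if }\Delta/a\le\epsilon<\epsilon^*,\\ m&\text{if }\epsilon\ge\epsilon^*.\end{cases}$$

The three cases are a single formula:

$$\widehat V(g)=\tfrac12(L_\tau+L_a),\qquad L_r:=\langle p,g\rangle-\min(r\epsilon,\Delta).\tag{1}$$

It remains to specify the slope $a$ and an upper bound $b$ for it.

- For TV, $\chi^2$ and $\mathcal W$, take $a=b=s(g)$.
- For MMD, take $b:=\max(\lVert g\rVert,\lVert g\rVert_{M^{-1}})$ and allow *any* $a\in[\tau,b]$. This includes the exact slope $s(g)$. It also includes the cheaper slope $\max(\tau,\min_h\lVert g-h\mathbf 1\rVert)$, which Tay et al. (2022) obtain by replacing $M$ with the identity and clipping.

These choices are admissible because Proposition 1 below, applied to $q^\circ$, gives $\tau\le s(g)\le b$.

## 5. Theoretical Analysis

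We state two deterministic facts and one probabilistic fact, and then combine them. The first says that the sensitivity limits how far an expected value can move in either direction.

**Proposition 1.** *For every distribution $q$ and vector $g$,*

$$|\langle q-p,g\rangle|\le\rho(q,p)\,s(g)\qquad\text{and}\qquad s(g)\le B'(g).$$

Appendix A.1 gives the proof. The proposition places $V(g)$ above one clipped line, and moving $p$ towards $q^\circ$ places it below another. By (1), the score lies between the same two lines, which gives the next result (Appendix A.2).

**Proposition 2.** *For every margin and every $g$, we have $|V(g)-\widehat V(g)|\le A(g)$, where $A(g):=0$ if $\Delta=0$ and otherwise*

$$A(g):=\begin{cases}\Delta(1-\tau/b)&\text{for MMD},\\ \tfrac12\Delta(1-\tau/s(g))&\text{for TV, }\chi^2\text{ and }\mathcal W.\end{cases}$$

All of the randomness is handled by the following result (Appendix A.3). Let $v_t:=\langle p_t^*,\sigma_t^2(x_t,\cdot)\rangle$ be the posterior variance at the chosen action, averaged over the context.

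**Proposition 3.** *Suppose that, for all $t$,*

$$\beta_t^2\ge B^2+\frac{\sigma^2}{\lambda}\Big(\log\det(I+K_t/\lambda)+2\log\frac2\delta\Big).\tag{2}$$

*Then, with probability at least $1-\delta$, for all $z$, $t$ and $T$,*

$$|\mu_t(z)-f(z)|\le\beta_t\sigma_t(z)\qquad\text{and}\qquad\sum_{i=1}^Tv_i\le(1+\lambda)\Big(\gamma_T+\log\frac2\delta\Big).$$

The regret bound now follows by optimism (Appendix A.4).

**Theorem 4.** *Suppose that $p_t^*\in\mathcal U_t$ for all $t$, and that $\beta_t$ is non-decreasing and satisfies (2). Let $A_t^{\max}:=\max\big(A_t(\mathrm{ucb}^t_{x_t}),A_t(\mathrm{ucb}^t_{x_t^*})\big)$. With probability at least $1-\delta$, for all $T$ simultaneously,*

$$R_T\le2\beta_T\sqrt{(1+\lambda)T\Big(\gamma_T+\log\frac2\delta\Big)}+\sum_{t=1}^T\big(2s_t(f_{x_t})\,\epsilon_t+2A_t^{\max}\big).\tag{3}$$

*In particular, for $\lambda=1$ and*

$$\beta_t=\sigma\sqrt{\log\det(I+K_t)+2\log(2/\delta)}+B,\tag{4}$$

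*we have, with probability at least $1-\delta$,*

$$R_T\le4\beta_T\sqrt{T\Big(\gamma_T+4\log\frac{12}\delta\Big)}+\sum_{t=1}^T\big(2B'(f_{x_t})\,\epsilon_t+2A_t^{\max}\big).\tag{5}$$

Besides having smaller constants, (3) charges distribution shift at the rate $s_t(f_{x_t})$. Unlike $B'(f_{x_t})$, this rate vanishes whenever the outcome does not depend on the context.

## 6. Comparison with the Published Statement

For MMD, TV and $\chi^2$, (5) is the inequality in Theorem 4 of Tay et al. (2022), with the same $\beta_t$, $B'$ and $A$. Read literally, however, their statement is false in three respects. Appendix B gives a counterexample for each.

**Regularizer.** They define the posterior with $\lambda=\sigma^2$ but take (4) from Kirschner et al. (2020), who use $\lambda=1$. This combination can incur linear regret even at margin zero. Theorem 4 covers both natural repairs: keep (4) and set $\lambda=1$, or keep $\lambda=\sigma^2$ and choose $\beta_t$ by (2). It also proves (5) for the printed combination when $1\le\sigma^2\le3$, since (4) then implies (2) and $2\sqrt{1+\lambda}\le4$.

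**Wasserstein complexity parameter.** The printed value is $\lVert g\rVert/c_{\min}$. Our additional factor $\sqrt2$ is the smallest constant factor that makes (5) true.

**Wasserstein approximation error.** The printed value is $\Delta(\frac12-\tau/s(g))$, which can be negative. Our value $\frac12\Delta(1-\tau/s(g))$ is what their Corollary 2 gives, so this appears to be a misprint.

## 7. Conclusion

The regret bound for MinimaxApprox follows from Hölder's inequality, an interval between two clipped lines, and one application of Ville's inequality. The argument uses the distance only through Proposition 1 and the bound $\rho((1-\eta)p+\eta q,p)\le\eta\rho(q,p)$ for $\eta\in[0,1]$. It therefore applies to any other distance with these two properties.

## A. Proofs

### A.1. Proof of Proposition 1

For MMD, TV and $\chi^2$, the distance $\rho(q,p)$ is a norm of $q-p$. The dual norms $N(g)$ are, respectively,

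$$\lVert g\rVert_{M^{-1}},\qquad\lVert g\rVert_\infty,\qquad\Big(2\sum\nolimits_ip_ig_i^2\Big)^{1/2}.$$

In each case $s(g)=\min_hN(g-h\mathbf 1)\le N(g)\le B'(g)$. Since $\langle q-p,\mathbf 1\rangle=0$, Hölder's inequality gives $|\langle q-p,g\rangle|\le\rho(q,p)N(g-h\mathbf 1)$ for every $h$. Minimizing over $h$ proves the claim.

For $\mathcal W$, an optimal coupling $\Gamma$ gives

$$|\langle q-p,g\rangle|\le\sum\nolimits_{i,j}\Gamma_{ij}|g_i-g_j|\le\rho(q,p)\,s(g),$$

and $|g_i-g_j|\le\sqrt2\lVert g\rVert$ gives $s(g)\le B'(g)$. □

### A.2. Proof of Proposition 2

Assume $\Delta>0$, since otherwise $V(g)=\widehat V(g)$. Proposition 1, together with $s(g)\le b$ and $V(g)\ge m$, gives $V(g)\ge L_b$.

Let $\eta:=\min(\epsilon/\epsilon^*,1)$ and $q:=(1-\eta)p+\eta q^\circ$. Then $\rho(q,p)\le\eta\epsilon^*\le\epsilon$. For the three norms this is homogeneity; for $\mathcal W$, mix an optimal coupling of $q^\circ$ and $p$ with the diagonal coupling of $p$. Hence $V(g)\le\langle q,g\rangle=\langle p,g\rangle-\eta\Delta=L_\tau$.

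Thus $V(g)\in[L_b,L_\tau]$. By (1) and $\tau\le a\le b$, this interval also contains $\widehat V(g)$, and $\widehat V(g)$ is its midpoint when $a=b$. Since $\min(\tau\epsilon,\Delta)\ge(\tau/b)\min(b\epsilon,\Delta)$, its length is

$$L_\tau-L_b=\min(b\epsilon,\Delta)-\min(\tau\epsilon,\Delta)\le(1-\tau/b)\Delta.$$

The error is at most this length for MMD, and at most half of it for the other three distances. □

### A.3. Proof of Proposition 3

We use *Ville's inequality* (Ville, 1939): a non-negative supermartingale $(Z_t)_{t\ge1}$ satisfies $\Pr(\exists t:Z_t\ge r)\le\mathbb E[Z_1]/r$ for every $r>0$. Let $\mathcal F_t$ be generated by everything determined before $c_t$ is drawn, including $x_t$ and $p_t^*$.

**Coordinates.** The RKHS is finite-dimensional. In an orthonormal basis, $k(z,z')=\phi(z)^\top\phi(z')$ and $f(z)=\phi(z)^\top\theta$ with $\lVert\theta\rVert\le B$. Put

$$\Lambda_t:=I+\frac1\lambda\sum_{i<t}\phi(z_i)\phi(z_i)^\top,\qquad\theta_t:=\frac1\lambda\Lambda_t^{-1}\sum_{i<t}y_i\phi(z_i),\qquad D_t:=\det\Lambda_t=\det(I+K_t/\lambda).$$

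The Woodbury identity and the rank-one determinant formula give

$$\mu_t(z)=\phi(z)^\top\theta_t,\qquad\sigma_t^2(z)=\lVert\phi(z)\rVert^2_{\Lambda_t^{-1}}\le1,\qquad D_{t+1}=D_t\big(1+\sigma_t^2(z_t)/\lambda\big).\tag{6}$$

Let $\pi_t$ be the density of $\mathcal N(\theta_t,\frac{\sigma^2}\lambda\Lambda_t^{-1})$, and let $\ell_t(\cdot\mid w)$ be that of $\mathcal N(\phi(z_t)^\top w,\sigma^2)$. Completing the square gives the Bayes update

$$\pi_{t+1}(w)=\frac{\pi_t(w)\,\ell_t(y_t\mid w)}{\bar\ell_t(y_t)},\qquad\bar\ell_t(y):=\int\ell_t(y\mid w)\,\pi_t(w)\,dw.$$

This is an algebraic identity; $\theta$ is not assumed to be random.

**The supermartingale.** Define

$$P_t:=\frac{\pi_1(\theta)}{\pi_t(\theta)}=\frac1{\sqrt{D_t}}\exp\Big(\frac{\lambda}{2\sigma^2}\big(\lVert\theta-\theta_t\rVert_{\Lambda_t}^2-\lVert\theta\rVert^2\big)\Big),\qquad Q_t:=\frac1{D_t}\exp\Big(\sum_{i<t}\frac{v_i}{1+\lambda}\Big).$$

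Given $\mathcal F_t$ and $c_t$, the observation $y_t$ has density $\ell_t(\cdot\mid\theta)$, so

$$\mathbb E\Big[\frac{P_{t+1}}{P_t}\,\Big|\,\mathcal F_t,c_t\Big]=\int\frac{\bar\ell_t(y)}{\ell_t(y\mid\theta)}\,\ell_t(y\mid\theta)\,dy=1.$$

Given $\mathcal F_t$, the context $c_t$ has distribution $p_t^*$, so (6) yields

$$\mathbb E\Big[\frac{D_t}{D_{t+1}}\,\Big|\,\mathcal F_t\Big]=1-\mathbb E\Big[\frac{\sigma_t^2(z_t)}{\lambda+\sigma_t^2(z_t)}\,\Big|\,\mathcal F_t\Big]\le1-\frac{v_t}{1+\lambda}\le e^{-v_t/(1+\lambda)}.$$

Hence $P_t+Q_t$ is a non-negative supermartingale starting at $2$. By Ville's inequality, with probability at least $1-\delta$ it stays below $2/\delta$ for all $t$.

**The two bounds.** On this event, $P_t\le2/\delta$ and (2) give $\lVert\theta-\theta_t\rVert_{\Lambda_t}\le\beta_t$. The first claim follows from (6) and the Cauchy–Schwarz inequality. The second follows from $Q_{T+1}\le2/\delta$ and $\log D_{T+1}\le\gamma_T$. □

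### A.4. Proof of Theorem 4

Work on the event of Proposition 3, where $f_x\le\mathrm{ucb}_x^t\le f_x+2\beta_t\sigma_t(x,\cdot)$ componentwise. Then

$$\begin{aligned}
V_t(f_{x_t^*})&\le V_t(\mathrm{ucb}^t_{x_t^*})&&\text{(monotonicity of }V_t)\\
&\le V_t(\mathrm{ucb}^t_{x_t})+2A_t^{\max}&&\text{(Proposition 2 twice; choice of }x_t)\\
&\le\langle p_t^*,f_{x_t}\rangle+2\beta_t\sqrt{v_t}+2A_t^{\max}&&(p_t^*\in\mathcal U_t\text{; Jensen's inequality)}\\
&\le V_t(f_{x_t})+2s_t(f_{x_t})\,\epsilon_t+2\beta_t\sqrt{v_t}+2A_t^{\max}.
\end{aligned}$$

The last step holds because, by Proposition 1, $\langle q,f_{x_t}\rangle$ is within $s_t(f_{x_t})\epsilon_t$ of $\langle p_t,f_{x_t}\rangle$ for every $q\in\mathcal U_t$.

Sum over $t\le T$. Then (3) follows from $\beta_t\le\beta_T$, the inequality $\sum_t\sqrt{v_t}\le\sqrt{T\sum_tv_t}$, and Proposition 3.

For $\lambda=1$, the sequence (4) satisfies (2) and is non-decreasing by (6). So (5) follows from (3), using $2\sqrt2\le4$, $\log(2/\delta)\le4\log(12/\delta)$, and $s_t\le B'$. □

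## B. Counterexamples to the Uncorrected Statement

All three examples use (4). On a fixed finite domain, $\gamma_T\le|\mathcal X||\mathcal C|\log(1+T/\lambda)$ for any $\lambda$, so the first term of (5) is $\mathcal O(\sqrt T\log T)$ on every sample path.

### B.1. Regularizer

Take TV with a single context and $\epsilon_t=0$, so that the sum in (5) vanishes. Let $\mathcal X=\{0,1\}$, $k(x,x')=xx'$, $f(x)=0.1x$, $B=\sigma=0.1$, $\lambda=\sigma^2$, and $\delta=0.01$.

Action $0$ always has score $0$, so $x_1=1$, and

$$\beta_2=0.1\big(1+\sqrt{\log2+2\log200}\big)<0.44.$$

With probability greater than $0.02$ we have $\xi_1<-2\sigma$, and hence $y_1<-0.1$. The score of action $1$ is then

$$\frac{y_1}{1.01}+\frac{0.1\,\beta_2}{\sqrt{1.01}}<0.$$

Playing action $0$ changes neither the posterior nor $\beta_t$, so it is played forever. Thus $R_T=0.1(T-1)$ with probability greater than $\delta$, which contradicts (5) for large $T$.

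### B.2. Wasserstein Complexity Parameter

Let $\mathcal X=\mathcal C=\{0,1\}$ with the usual distance, and let $k(z,z')=\mathbb 1[z=z']$. Take $\lambda=\sigma=1$, $B=2$, $\delta=\frac14$, $p_t=(\frac12,\frac12)$, $\epsilon_t=\frac12$, and $p_t^*=(1,0)$. Then $\mathcal U_t$ is the whole simplex. Every non-constant $g$ has $\epsilon^*=\frac12$ and $\tau=s(g)=|g_1-g_2|$. Hence $V(g)=\widehat V(g)=\min_ig_i$ and $A(g)=0$.

Let $f_0=(1,-1)$ and $f_1=(1-\eta,1-\eta)$ with $0<\eta<1$. The second context is never observed, so its upper confidence bound is always $\beta_t\ge2$.

On the event of Proposition 3, which has probability at least $\frac34$, action $0$ therefore has score at least $1$. After $j$ plays, action $1$ has score at most $1-\eta+2\beta_t/\sqrt{1+j}$. It is thus played at most $4\beta_T^2/\eta^2$ times, and

$$R_T\ge(2-\eta)T-\mathcal O(\log T).$$

With $B'(g)=\kappa\lVert g\rVert/c_{\min}$, the right side of (5) is at most $\sqrt2\kappa T+o(T)$. Taking $\eta$ small shows that (5) fails for every $0\le\kappa<\sqrt2$, including the printed $\kappa=1$.

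### B.3. Wasserstein Approximation Error

Keep the setting of B.2, but with a single action and $f=0$. Then $R_T=0$ and $B'(f_{x_t})=0$. The printed error term equals $-|g_1-g_2|/4$.

On the event of Proposition 3, the upper confidence bound is at most $2\beta_t/\sqrt t$ at the observed context and equals $\beta_t\ge2$ at the other. The two values differ by at least $1$ once $t\ge16$. With the printed error term, the right side of (5) is therefore at most $-T/2+o(T)$, which is below $R_T$ for large $T$.
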